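\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\risk}{\mathcal{R}}

\title{ResNEsts along Straight Lines: One Identity Behind the Representation Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Residual Nonlinear Estimator (ResNEst) is a residual network whose last representation is read out linearly. Chen, Lee, Garudadri and Rao proved that, in a wide ResNEst with bottleneck blocks, local minimizers and full-rank critical points predict as well as the best linear combination of the network's features. Their proof derives two stationarity equations, splits on the rank of the output layer, and treats the rank-deficient case through a family of auxiliary local minimizers. We replace these steps by one identity. It exhibits nearby weights that move the predictor along an exact straight line, whatever the rank, and the full theorem follows from a derivative in one variable. The same construction proves their saddle point theorem without its data assumption and for every twice differentiable convex loss. It also gives a bound at approximate second-order stationary points.
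\end{abstract}

\section{Introduction}

Skip connections made very deep networks trainable \citep{he2016}. One explanation is that a residual network keeps its earlier features available to the output layer, so further blocks should do no harm. Since training is non-convex, this explanation needs a guarantee at local minima. \citet{shamir2018} and \citet{kawaguchi2019} supplied one for a single residual block, and \citet{yun2019} studied several blocks with a scalar output.

\citet{chen2021} covered several blocks and vector outputs together by introducing ResNEsts. They compare a ResNEst with an augmented model, the A-ResNEst, in which every feature has its own prediction matrix. Their main theorem, restated as Theorem \ref{thm:main}, says that under two linear-algebraic conditions this extra freedom gains nothing at a local minimum. The difficulty is that the output layer may be rank-deficient, in which case stationarity does not imply optimality. Their proof, like that of \citet{kawaguchi2019}, uses a second argument for this case. We ask: \textit{Can one argument handle every rank?} It can, and our contributions are the following.

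\paragraph{One identity for both parts of the theorem.} We consider one output direction at a time. A dimension count provides a hidden direction that the output layer sends to a multiple of it, possibly zero. Two rank-one updates then move the predictor along a straight line. The proof uses no stationarity equations for the weights, no separate rank-deficient argument and no auxiliary local minimizers.

\paragraph{Saddle points from a quadratic form in two variables.} The same hidden direction replaces the block Hessian and Schur complements behind the saddle point theorem of \citet{chen2021}. Because the rank never enters, the argument also applies when stationarity is only approximate.

\section{ResNEsts and their convex reference models}

This section recalls the setting of \citet{chen2021}. Section \ref{sec:model} defines the network, and Section \ref{sec:reference} defines the lower bound against which it is measured.

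\subsection{Features and prediction weights}\label{sec:model}

On input $x\in\R^{K_0}$, an $L$-block ResNEst sets $v_0=x$ and $x_0=W_0v_0$, and computes
\[
v_i=G_i(x_{i-1};\theta_i),\qquad x_i=x_{i-1}+W_iv_i\quad(1\le i\le L),\qquad \hat y=W_{L+1}x_L .
\]
Here $W_i\in\R^{M\times K_i}$ for $i\le L$, $W_{L+1}\in\R^{N_o\times M}$, and the maps $G_i$ are arbitrary. The stacked feature vector $v=(v_0,\dots,v_L)$ depends only on $x$ and on $\phi=\{W_{i-1},\theta_i\}_{i=1}^L$. We fix $\phi$ and abbreviate
\[
A=W_{L+1},\qquad B=W_L,\qquad U=[\,W_0\ \cdots\ W_{L-1}\,],
\]
so that $\hat y=A[\,U\ B\,]v$. The matrices $A$ and $B$ are the prediction weights.

\subsection{The empirical risk lower bound}\label{sec:reference}

The A-ResNEst predicts $Hv$, where $H=[\,H_0\ \cdots\ H_L\,]$ is unconstrained. For a loss $\ell$ and data $\{(x^n,y^n)\}_{n=1}^N$, the risks of the A-ResNEst and the ResNEst are
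\begin{equation}\label{eq:risks}
f(H)=\frac1N\sum_{n=1}^N\ell\big(Hv(x^n),y^n\big),\qquad \risk(A,B)=f\big(A[\,U\ B\,]\big).
\end{equation}
Problem $(\mathrm P_\phi)$ is the minimization of $\risk$ over $(A,B)$. Every value of $\risk$ is a value of $f$, so the gap
\[
\epsilon=\risk(A,B)-\inf_H f(H)
\]
is nonnegative.

\begin{assumption}\label{as:loss}
For each $y$, the map $\hat y\mapsto\ell(\hat y,y)$ is convex and differentiable.
\end{assumption}

The function $f$ inherits both properties. In particular, each of its local minimizers has value $\inf f$, so $\epsilon$ agrees with the gap that \citet{chen2021} define through a local minimizer of $f$.

\section{Straight lines certify that wide ResNEsts attain the lower bound}

\begin{assumption}\label{as:width}
$M\ge N_o$.
\end{assumption}

\begin{assumption}\label{as:inj}
The columns of $U$ are linearly independent. Equivalently, the equation $x_{L-1}=\sum_{i<L}W_iv_i$ determines $v_0,\dots,v_{L-1}$ uniquely.
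\end{assumption}

Our three assumptions are Assumptions 2, 3 and 4 of \citet{chen2021}.

\begin{theorem}[{\citealp[Theorem 1]{chen2021}}]\label{thm:main}
Under Assumptions \ref{as:loss}--\ref{as:inj}, a point $(A,B)$ has $\epsilon=0$, and hence is a global minimizer of $(\mathrm P_\phi)$, if (a) it is a critical point and $A$ has full rank; or (b) it is a local minimizer.
\end{theorem}

Appendix \ref{app:main} contains the complete proof. A local minimizer over all the network's weights is a local minimizer of $(\mathrm P_\phi)$ for its own $\phi$, so the theorem also applies to joint training.

\subsection{Why does the rank not matter?}

Fix an output direction $p\ne0$. If $A$ is rank-deficient, the equation $Aa=p$ may have no solution. However, the homogeneous equation $Aa=\lambda p$ always has a solution with $a\neq0$. For $u^Ta=1$, the perturbed layer $A+tpu^T$ sends $a$ to $(\lambda+t)p$, and therefore
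\begin{equation}\label{eq:idea}
\big(A+tpu^T\big)\Big(x_L+\frac{t}{\lambda+t}\,az^Tv_L\Big)=\hat y+t\,p\,\big(u^Tx_L+z^Tv_L\big).
\end{equation}
The left side is a ResNEst with modified prediction weights, and the right side is affine in $t$. The factor $t/(\lambda+t)$ is at most one in absolute value for small $t\neq0$, even when $\lambda=0$. Thus small $z$ and $t$ keep the weights in any prescribed neighborhood, and at a local minimizer the risk has slope zero along the line. By Assumption \ref{as:inj}, the directions of these lines span all linear predictors of $v$.

\begin{remark}
Passing from these lines to their span needs differentiability, and so does the theorem. Take scalar weights, $U=1$ and $f(h_0,h_1)=|h_0|+|h_1-1|$. Then $\risk(A,B)\ge1+|A|(1-|B|)$, so the origin is a local minimizer with $\epsilon=1$. \citet{laurent2018} give a similar example for linear networks.
\end{remark}

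\subsection{The same hidden direction controls saddle points}

Write $\|\cdot\|$ for the Euclidean or spectral norm. Gradients and Hessians refer to the Frobenius inner product. The linear map $v\mapsto(x_L,v_L)$ has matrix
\begin{equation}\label{eq:T}
T=\begin{bmatrix}U&B\\0&I\end{bmatrix},
\end{equation}
which is injective because $U$ is. Let $\sigma>0$ be its smallest singular value.

\begin{theorem}\label{thm:approx}
Let Assumptions \ref{as:loss}--\ref{as:inj} hold and let $\ell$ be twice differentiable in $\hat y$. At a point $(A,B)$, put $H=A[\,U\ B\,]$ and suppose that, for some $\eta,\rho,\beta\ge0$,
\[
\|\nabla\risk\|_F\le\eta,\qquad \nabla^2\risk\succeq-\rho I,\qquad \nabla^2f(H)\preceq\beta I .
\]
Then, with $C=2\beta\|[\,U\ B\,]\|^2+\rho$,
\[
\sigma\|\nabla f(H)\|\le\eta+\big(C\rho+\eta\sqrt{2\beta C}\big)^{1/2}.
\]
\end{theorem}

The proof is in Appendix \ref{app:approx}; Theorem \ref{thm:main} does not depend on it. By convexity, $\risk(A,B)-f(H')\le\|\nabla f(H)\|\,\|H-H'\|_*$ for every $H'$, where $\|\cdot\|_*$ is the nuclear norm. Suppose that $\rho=O(\sqrt\eta)$ as $\eta\to0$, while the weights, $H'$, $\beta$ and $1/\sigma$ stay bounded. Then the excess risk over $H'$ is at most $O(\eta^{1/4})$, however close $A$ is to losing rank.

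A saddle point is a critical point that is neither a local minimizer nor a local maximizer.

\begin{corollary}\label{cor:saddle}
Let Assumptions \ref{as:loss}--\ref{as:inj} hold and let $\ell$ be twice differentiable in $\hat y$. At each saddle point of $(\mathrm P_\phi)$, (a) $A$ is rank-deficient; (b) $\nabla^2\risk$ has a negative eigenvalue.
\end{corollary}

Appendix \ref{app:saddle} gives the deduction. Theorem 2 of \citet{chen2021} is the case of the squared loss, with a further assumption on the last feature and the data.

\section{Related work}

The closest proofs share one method. \citet{laurent2018} used it to show that linear networks with no hidden layer narrower than both ends have no suboptimal local minima, and \citet{zhang2019} developed it for narrower networks. \citet{kawaguchi2019} used it for a single residual block, obtaining the conclusion of Theorem \ref{thm:main}(b) for $U=I$ and $N_o\le\min(M,K_L)$. \citet{chen2021} used it for Theorem \ref{thm:main} itself. There it consists of the following steps:
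\begin{enumerate}
\item Derive the stationarity equations for $A$ and for $B$.
\item If $A$ has full rank, cancel it in the equation for $B$.
\item Otherwise, perturb $B$ along the kernel of $A$ and show that the perturbed points are again local minimizers.
\item Apply the equation for $A$ at those points and subtract the original equation.
\item In either case, substitute back into the equation for $A$ to handle the earlier features.
\end{enumerate}
That argument is elementary, and matrix notation alone would shorten it considerably. Our simplification concerns its structure. One line identity and a spanning observation replace the five steps, treating all ranks and all features together. Both proofs finish with the injectivity of $U$ and the convexity of $f$.

Our construction owes its ingredients to this literature. When $\lambda=0$, our update of $B$ is the kernel perturbation of step 3. When $\lambda\ne0$, the tangent to our curve resembles the test direction of \citet{shamir2018}. What we add is the coupling of the two updates through $Aa=\lambda p$ and the factor $t/(\lambda+t)$, which we have not seen used for this problem. The general viewpoint of asking which motions of a product can be realized by nearby factors appears in \citet{nouiehed2018} and \citet{levin2022}.

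For second-order conditions, \citet{ha2018} test the Hessian of a matrix factorization on a pair of rank-one directions built from a kernel vector. This is the case $\lambda=0$ of the test in Appendix \ref{app:approx}. \citet{levin2021} study approximate second-order points of low-rank parametrizations. \citet{shamir2018} proved an $O(\eta^{1/4})$ excess risk bound for one residual block with a scalar output and asked for a vector-valued version. Theorem \ref{thm:approx} with $U=I$ gives one for the empirical risk, under $M\ge N_o$ and a bound on the curvature of $f$.

\section*{Broader impact}

This work is theoretical and proposes no new model. It makes an existing guarantee easier to check and to teach. The guarantee concerns training risk for given features and does not address their quality or the test error.

\begin{thebibliography}{99}

\bibitem[Chen et~al.(2021)]{chen2021}
K.-L. Chen, C.-H. Lee, H. Garudadri and B.~D. Rao. ResNEsts and DenseNEsts: Block-based DNN models with improved representation guarantees. \emph{NeurIPS}, 2021. arXiv:2111.05496.

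\bibitem[Ha et~al.(2018)]{ha2018}
W. Ha, H. Liu and R.~F. Barber. An equivalence between critical points for rank constraints versus low-rank factorizations. arXiv:1812.00404, 2018.

\bibitem[He et~al.(2016)]{he2016}
K. He, X. Zhang, S. Ren and J. Sun. Deep residual learning for image recognition. \emph{CVPR}, 2016.

\bibitem[Kawaguchi and Bengio(2019)]{kawaguchi2019}
K. Kawaguchi and Y. Bengio. Depth with nonlinearity creates no bad local minima in ResNets. \emph{Neural Networks}, 118:167--174, 2019.

\bibitem[Laurent and von Brecht(2018)]{laurent2018}
T. Laurent and J. von Brecht. Deep linear networks with arbitrary loss: All local minima are global. \emph{ICML}, 2018.

\bibitem[Levin et~al.(2021)]{levin2021}
E. Levin, J. Kileel and N. Boumal. Finding stationary points on bounded-rank matrices: A geometric hurdle and a smooth remedy. arXiv:2107.03877, 2021.

\bibitem[Levin et~al.(2022)]{levin2022}
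E. Levin, J. Kileel and N. Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. arXiv:2207.03512, 2022.

\bibitem[Nouiehed and Razaviyayn(2018)]{nouiehed2018}
M. Nouiehed and M. Razaviyayn. Learning deep models: Critical points and local openness. arXiv:1803.02968, 2018.

\bibitem[Shamir(2018)]{shamir2018}
O. Shamir. Are ResNets provably better than linear predictors? \emph{NeurIPS}, 2018.

\bibitem[Yun et~al.(2019)]{yun2019}
C. Yun, S. Sra and A. Jadbabaie. Are deep ResNets provably better than linear predictors? \emph{NeurIPS}, 2019.

\bibitem[Zhang(2019)]{zhang2019}
L. Zhang. Depth creates no more spurious local minima. arXiv:1901.09827, 2019.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Put $H=A[\,U\ B\,]$ and $\Gamma=\nabla f(H)$. Since $f$ is convex, it suffices to show that $\Gamma^Tp=0$ for each nonzero $p\in\R^{N_o}$.

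The homogeneous system $Aa=\lambda p$ has $N_o$ equations in $M+1>N_o$ unknowns. It therefore has a nonzero solution $(a,\lambda)$, and $a\ne0$ because $p\ne0$. In (a), $A$ is onto and we take $\lambda=1$. For $u\in\R^M$ with $u^Ta=1$, $z\in\R^{K_L}$ and small $t\ne0$, set
\[
A_t=A+tpu^T,\qquad B_t=B+\frac{t}{\lambda+t}\,az^T .
\]
Since $A_ta=(\lambda+t)p$, we have $A_tB_t=A_tB+tpz^T$. With $T$ as in \eqref{eq:T}, this gives
\[
\risk(A_t,B_t)=h(t),\qquad\text{where}\quad h(t)=f\big(H+t\,p\,[\,u^T\ z^T\,]\,T\big)\quad(t\in\R).
\]

In (a), $(A_t,B_t)$ is a smooth curve through a critical point at $t=0$, so $h'(0)=0$. In (b), we have $A_t\to A$, and $\|B_t-B\|\le\|a\|\|z\|$ because $|t|\le|\lambda+t|$ for small $t$. So, for $z$ in a small ball about $0$ that does not depend on $u$, local minimality gives $h(t)\ge\risk(A,B)=h(0)$ for all small $t$ of either sign. Again $h'(0)=0$.

Thus
\[
0=h'(0)=[\,u^T\ z^T\,]\,T\,\Gamma^Tp
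\]
whenever $u^Ta=1$ and $z$ is small. These pairs $(u,z)$ span $\R^M\times\R^{K_L}$: a hyperplane that misses the origin spans $\R^M$, and $z$ ranges over a ball about $0$. Hence $T\Gamma^Tp=0$, and $\Gamma^Tp=0$ because $T$ is injective.
\end{proof}

\subsection{Proof of Theorem \ref{thm:approx}}\label{app:approx}

\begin{proof}
Put $W=[\,U\ B\,]$ and $\Gamma=\nabla f(H)$. Let $\Gamma_L$ consist of the last $K_L$ columns of $\Gamma$, and let $g=\|\Gamma_L\|$. Since $\Gamma T^T=[\,\Gamma W^T\ \ \Gamma_L\,]$ and $\Gamma W^T=\nabla_A\risk$, we have $\sigma\|\Gamma\|\le\eta+g$. It remains to bound $g$.

Choose unit vectors $p,z$ with $p^T\Gamma_Lz=g$. As in Appendix \ref{app:main}, solve $Aa=\lambda p$ with $a\neq0$, and scale the solution so that $\|a\|=1$. Then
\[
\risk\big(A+tpa^T,\;B+saz^T\big)=f\big(H+tP+s(\lambda+t)Q\big),\qquad P=pa^TW,\quad Q=p\,[\,0\ \ z^T\,].
\]
The two directions in weight space are orthonormal. Moreover, $\|P\|_F\le\|W\|$, $\|Q\|_F=1$ and $\langle\Gamma,Q\rangle=g$. The derivative in $s$ at the origin gives $|\lambda|g\le\eta$. The Hessian at the origin gives, for all real $s,t$,
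\[
-\rho(s^2+t^2)\le\beta\|tP+s\lambda Q\|_F^2+2gst\le2\beta\big(\|W\|^2t^2+\lambda^2s^2\big)+2gst .
\]
So the form $Ct^2+2gst+(2\beta\lambda^2+\rho)s^2$ is nonnegative, which forces $g^2\le C(2\beta\lambda^2+\rho)$. Multiplying by $g^2$ yields $g^4\le2\beta C\eta^2+C\rho g^2$. Solving this quadratic inequality in $g^2$ gives $g^2\le C\rho+\eta\sqrt{2\beta C}$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:saddle}}\label{app:saddle}

\begin{proof}
A saddle point is critical and is not a global minimizer, so (a) follows from Theorem \ref{thm:main}(a). If its Hessian were positive semidefinite, Theorem \ref{thm:approx} with $\eta=\rho=0$ and $\beta=\|\nabla^2f(H)\|$ would give $\nabla f(H)=0$. The point would then be a global minimizer by convexity and \eqref{eq:risks}. This contradiction proves (b).
\end{proof}

\end{document}
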